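# A short analysis of the Query by Committee algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Freund, Seung, Shamir and Tishby showed that if the queries of a two-member committee have expected information gain at least $g>0$, then its prediction error falls exponentially in the number of queries. We derive their theorem from one application of Hölder's inequality. The proof gives their explicit bounds whenever $g\ge 256^{-d}$, where $d$ bounds the VC-dimension. Some such condition is necessary: we show that their bound on the number of queries is false for very small $g$. For arbitrary $g$ we prove their other two conclusions unchanged, and the query bound with one added term. We also replace their variational analysis of half-spaces by a change of variable, which improves their bound for perceptrons.

**Keywords:** selective sampling, query by committee, information gain, perceptrons

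## 1. Introduction

A passive learner pays for the label of every example it sees. In *query filtering* (Cohn, Atlas & Ladner, 1990), the learner inspects a random stream of inputs and pays only for the labels it wants. How many labels can it save?

The Query by Committee algorithm, **QBC** (Seung, Opper & Sompolinsky, 1992), asks for a label when two random consistent hypotheses disagree on it. Its basic analysis is (Freund, Seung, Shamir & Tishby, 1997), which we call FSST. Their Theorem 1 says that a lower bound on the information gain allows error $\epsilon$ to be reached with $O(\log 1/\epsilon)$ labels. Their Theorems 2–4 supply such a lower bound for half-spaces and perceptrons.

FSST prove Theorem 1 by comparing the information in the queries with the information in the whole sample. They use a martingale tail inequality for the first, a separate tail bound for the second, and a system of four inequalities to fix the parameters. We keep their idea of comparing the two, and their short argument for the stopping rule. The comparison itself becomes a single use of Hölder's inequality, with no concentration bounds. For Theorems 2 and 3, a substitution in an integral replaces their symmetrization, Fréchet derivative, geometric deformations and compactness argument.

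Theorem 1 of FSST cannot be proved exactly as printed. Their Lemma 1 treats the information received from a label as being at most one bit, which is true only of its expectation. We show that the theorem itself fails when the gain is extremely small, and we give a version valid for every gain.

Several ingredients come from earlier work. Bounding the information in a sample by counting its labelings goes back to (Haussler, Kearns & Schapire, 1994). The closest later analysis that we know is (Tosh & Dasgupta, 2018). It tracks the expected inverse posterior mass of the target in a finite class, and assumes a bound on a quantity called shrinkage in place of the information gain. As we recall it, the thesis (Gilad-Bachrach, 2006) reworks Theorem 1 with a smaller effective gain and extends the geometric bound to log-concave priors. We have not been able to check that text, and we claim no priority for noticing the gap in the lemma. In the geometric part we use the classical proof of Chebyshev's integral inequality, and the parametrization by quantiles familiar from (Bobkov, 1996).

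Sections 2 and 3 describe the model and the algorithm. Section 4 proves the main theorem, and Section 5 treats half-spaces and perceptrons. The two appendices concern only very small gains and are not used in the proof of the main theorem.

## 2. Preliminaries

Instances are drawn independently from a distribution $\mathcal D$ on a space $X$. The target concept $c:X\to\{0,1\}$ is drawn, independently of them, from a known prior $\mathcal P$ on a class $\mathbf C$. The oracle **Sample** returns the next instance, and **Label**$(x)$ returns $c(x)$. We write $\log$ for the logarithm to base 2 and $\mathcal H(p)=-p\log p-(1-p)\log(1-p)$.

The *version space* $V$ is the set of concepts that agree with the labels obtained so far. Let $\mathcal P_V$ be the prior conditioned on $V$, and put
$$p(x)=\mathcal P_V\{h:h(x)=1\}.$$
The oracle **Gibbs**$(V,x)$ returns $h(x)$ for a fresh $h\sim\mathcal P_V$. If a label multiplies $\mathcal P(V)$ by $\xi$, its *information gain* is $\log(1/\xi)$.

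We use Sauer's lemma (Sauer, 1972): a class of VC-dimension at most $d$ labels $m$ points in at most $\sum_{i\le d}\binom mi\le(m+1)^d$ ways.

## 3. The Query by Committee algorithm

Fix $0<\epsilon,\delta<1$ and let $V_0=\mathbf C$. The algorithm runs in stages $n=0,1,\dots$. In stage $n$ it repeatedly draws an instance $x$ and calls **Gibbs**$(V_n,x)$ twice.

- If the answers differ, it queries **Label**$(x)$, forms the new version space $V_{n+1}$, and starts the next stage.
- If they agree, it rejects $x$. Once the stage has had more than
$$t_n=\frac1\epsilon\ln\frac{\pi^2(n+1)^2}{3\delta}$$
rejections, it stops and outputs the prediction rule **Gibbs**$(V_n,\cdot)$.

The algorithm sees the target only through the labels. Hence, given its history, the target has distribution $\mathcal P_V$. The number
$$r(V)=\int 2p(1-p)\,d\mathcal D$$
is therefore both the probability that the next instance is queried and the probability that **Gibbs** errs on a random instance. As in FSST, this error is averaged over the posterior of the target.

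The next query has distribution proportional to $p(1-p)\,d\mathcal D$, so its expected information gain is
$$G(V)=\frac{\int p(1-p)\mathcal H(p)\,d\mathcal D}{\int p(1-p)\,d\mathcal D}.\tag{1}$$

Following FSST, we regard a run as the beginning of an *unstopped run*, in which the stopping rule is ignored.

**Definition.** The gain is *uniformly lower bounded by* $g>0$ if, almost surely, $r(V_n)>0$ and $G(V_n)\ge g$ for every $n$ in the unstopped run. Necessarily $g\le1$.

## 4. From information gain to prediction error

**Theorem 1.** *Let $\mathbf C$ have VC-dimension at most $d$, where $d\ge1$, and let the gain be uniformly lower bounded by $g\ge256^{-d}$. With probability larger than $1-\delta$, all of the following hold.*

1. ***QBC** calls **Sample** fewer than $m_0$ times, where*
$$m_0=\max\left(\frac{4d}{e\delta},\ \frac{160(d+1)}{g\epsilon}\max\left(6,\ln\frac{80(d+1)}{\epsilon\delta^2g}\right)^2\right).$$
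2. *It calls **Label** fewer than $n_0$ times, where*
$$n_0=\frac{10(d+1)}g\ln\frac{4m_0}\delta .$$
3. *The prediction rule that it outputs has error smaller than $\epsilon$.*

These are the conclusions of FSST, with the same constants. Since $d$ is only an upper bound, every $g>0$ is covered by taking $d$ large enough. Section 4.1 gives a sharper statement for small $g$.

The idea is to look at two moments of $W_n=\mathcal P(V_n)$. A small positive moment decays geometrically, because the queries are informative. The moment of order $-1$ is controlled by the number of labelings of the sample. Together they show that many queries are unlikely to fit into a short sample.

**Lemma 1.** *Let $\mathbf C$ have VC-dimension at most $d$, let the gain be uniformly lower bounded by $g>0$, and let $k\ge1$ satisfy $16^{1-k}\le g$. Let $A_{n,m}$ be the event that the unstopped run makes $n$ queries within its first $\lfloor m\rfloor$ instances. Then*
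$$\Pr(A_{n,m})^{k+1}\le(m+1)^d\,e^{-gn/5}.$$

**Proof:** Condition on the history up to the start of stage $j$. Put $\xi=W_{j+1}/W_j$ and $Y=\log(1/\xi)$, so that $EY\ge g$. Given the query, each label occurs with probability equal to its value of $\xi$. At most one of the two labels has $Y>4k$, and its contribution to $E(Y-4k)_+$ is $\xi\log(16^{-k}/\xi)\le16^{-k}\le g/16$. Hence $E\min(Y,4k)\ge\frac{15}{16}g$.

By convexity, $2^{-y}\le1-\frac{15}{64}\min(y,4)$ for $y\ge0$. Taking $y=Y/k$ gives
$$E\,\xi^{1/k}\le1-\frac{15}{64}\cdot\frac{15g}{16k}\le e^{-g/(5k)}.$$
Iterating over the stages, $E\,W_n^{1/k}\le e^{-gn/(5k)}$.

The first $\lfloor m\rfloor$ instances divide $\mathbf C$ into at most $(m+1)^d$ cells, one for each labeling. Let $U$ be the prior mass of the cell containing the target. Given the instances, each cell of positive mass contributes exactly 1 to the expectation of $1/U$. Thus $E(1/U)\le(m+1)^d$.

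On $A_{n,m}$ the target's cell lies inside $V_n$, so $W_n/U\ge1$. By Hölder's inequality,
$$\Pr(A_{n,m})^{k+1}\le\Big(E\big[(W_n/U)^{1/(k+1)}\big]\Big)^{k+1}\le\big(E\,W_n^{1/k}\big)^k\,E(1/U)\le e^{-gn/5}(m+1)^d.\qquad\blacksquare$$

**Proof of Theorem 1:** The probability of stopping in a stage with $r(V_n)\ge\epsilon$ is at most
$$\sum_{n\ge0}(1-\epsilon)^{t_n}<\sum_{n\ge0}\frac{3\delta}{\pi^2(n+1)^2}=\frac\delta2.\tag{2}$$
This takes care of the error. To count the calls, put
$$K=\frac{d+1}g,\qquad L=\max\Big(6,\ln\frac{80K}{\epsilon\delta^2}\Big),\qquad m=\frac{160KL^2}\epsilon\le m_0 .$$
We have $4m/\delta\le8L^2e^L\le e^{2L}$. For $n\le5KL^2$ we also have $9n^2/\delta\le e^{2L}L^4/24\le e^{3L}$. Therefore
$$\ln\frac{4m}\delta\le2L,\qquad t_{n-1}+1\le\frac1\epsilon\ln\frac{9n^2}\delta\le\frac{3L}\epsilon\quad(1\le n\le5KL^2).\tag{3}$$

Take $n=\lceil10K\ln(4m/\delta)\rceil$, so that $n\le21KL\le5KL^2$. Until it stops or makes its $n$th query, **QBC** draws at most $n(t_{n-1}+1)\le63KL^2/\epsilon<m$ instances. So outside $A_{n,m}$ it stops after fewer than $m_0$ instances and at most $n-1<n_0$ queries.

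Lemma 1 applies with $k=2d+1$, and gives
$$\Pr(A_{n,m})^{2d+2}\le(m+1)^d\Big(\frac\delta{4m}\Big)^{2d+2}\le\Big(\frac\delta4\Big)^{2d+2}.$$
The total probability of failure is less than $\delta/2+\delta/4$. ∎

### 4.1. Very small gains

FSST state Theorem 1 with no condition relating $g$ to $d$. The difficulty with small $g$ is that a very biased label supplies most of its expected information through its rare outcome. A long run of common outcomes then teaches much less than $g$ bits per query. The next two theorems show that this affects conclusion 2 and nothing else.

**Theorem 2.** *Without the assumption $g\ge256^{-d}$, Theorem 1 remains true with conclusions 1 and 3 unchanged and with $n_0$ replaced by*
$$n_0+\frac5{4g}\log\frac1g\,\ln\frac4\delta .$$

**Theorem 3.** *There is an absolute constant $\beta>0$ with the following property. For arbitrarily small $g$, there are a problem of VC-dimension $d=1$ whose gain always exceeds $g$, and values of $\epsilon$ and $\delta$, for which **QBC** makes at least $\beta n_0\sqrt{\log(1/g)}$ queries with probability larger than $\delta$.*

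Thus the unrestricted statement is false, and it stays false if the 10 in $n_0$ is replaced by any other constant. The proofs are in Appendices A and B.

## 5. Concept classes with a lower bound on the gain

We say that a measure is *within $\lambda$* of another if its density with respect to the other lies in $[\lambda,1/\lambda]$. The constant of FSST is, by direct integration,
$$\gamma=\frac{\int_0^{1/2}(1-u)\mathcal H(u)\,du}{\int_0^{1/2}(1-u)\,du}=\frac83\Big(\frac1{24}+\frac7{48\ln2}\Big)=\frac19+\frac7{18\ln2}=0.6721\ldots$$

### 5.1. Half-spaces

In the *parallel planes* problem, a concept is a point $w$ of the ball $B\subset\mathbb R^d$ of radius $R$ about the origin. An instance is a pair $(x,t)$, where $x$ is a unit vector and $t$ is real. Its label is 1 when $w\cdot x\ge t$. Every version space is convex, and only instances with $|t|\le R$ can be queried.

For a fixed direction $x$, let $F(t)=\mathcal P_V\{w:w\cdot x<t\}$. If $t$ is uniform, the expected gain of a query in this direction is
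$$G(F)=\frac{\int F(1-F)\mathcal H(F)\,dt}{\int F(1-F)\,dt}.$$

**Theorem 4.** *(a) Suppose that $\mathcal P$ is within $\lambda_{\mathcal P}$ of a multiple of Lebesgue measure on $B$. Suppose also that, on $|t|\le R$, the distribution $\mathcal D$ is within $\lambda_{\mathcal D}$ of a nonzero product measure $\mu(dx)\,dt$. Then every convex $V\subset B$ of positive volume satisfies*
$$G(V)\ge\gamma\lambda_{\mathcal P}^2\lambda_{\mathcal D},$$
*and the same bound holds conditionally on the direction of the query.*

*(b) Among uniform distributions on convex bodies in $\mathbb R^d$, the functional $G(F)$ is minimized by two congruent cones joined at their bases, with axis $x$. The minimizing $F$ is unique up to an affine change of $t$.*

This contains Theorems 2 and 3 of FSST, and improves their factor $\lambda_{\mathcal P}^4$ to $\lambda_{\mathcal P}^2$. The proof takes $u=F(t)$ as the variable of integration. On $(0,1/2)$, convexity makes the density of $u$ equal to $1-u$ times a nondecreasing function, and such a factor can only raise the mean of $\mathcal H$. The following lemma also allows a bounded distortion.

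**Lemma 2.** *On $(0,1/2)$, let $\varphi\ge0$ be bounded and nondecreasing, and let $\rho$ be measurable with $0<\lambda\le\rho\le1/\lambda$. Then*
$$\int_0^{1/2}(1-u)\,\varphi(u)\rho(u)\,\big(\mathcal H(u)-\lambda\gamma\big)\,du\ge0 .$$

**Proof:** The function $\mathcal H-\lambda\gamma$ changes sign once, from negative to positive, at some $u_0$. Replacing $\varphi$ by the constant $\varphi(u_0)$ cannot increase the integral, so we may assume $\varphi=1$.

For real $y$ we have $\rho y\ge\lambda y-(1/\lambda-\lambda)(-y)_+$. Also $\mathcal H(u)\ge2u$. The integral is therefore at least
$$\frac38\lambda\gamma(1-\lambda)-\Big(\frac1\lambda-\lambda\Big)\int_0^{1/2}(\lambda\gamma-2u)_+\,du=\lambda\gamma(1-\lambda)\Big(\frac38-\frac{(1+\lambda)\gamma}4\Big).$$
This is nonnegative because $\gamma<3/4$. ∎

**Proof of Theorem 4:** Fix $x$. Let $v(t)$ be the volume of $V^t=\{w\in V:w\cdot x<t\}$, and consider the open interval on which $0<F<1$. There $v'$ is the volume of a section of $V$, which is positive and continuous.

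The Brunn–Minkowski inequality (Bonnesen & Fenchel, 1987) states that, for convex bodies $C,C'\subset\mathbb R^d$ and $0\le\theta\le1$,
$$\operatorname{vol}\big((1-\theta)C+\theta C'\big)^{1/d}\ge(1-\theta)\operatorname{vol}(C)^{1/d}+\theta\operatorname{vol}(C')^{1/d}.$$
Since $(1-\theta)V^s+\theta V^t\subset V^{(1-\theta)s+\theta t}$, the function $v^{1/d}$ is concave. Hence $\ln v$ is concave, and $\varphi=v/v'$ is nondecreasing.

(a) Put $\lambda=\lambda_{\mathcal P}^2\lambda_{\mathcal D}$, and let $D(t)$ be the density of $\mathcal D$ at $(x,t)$ with respect to $\mu(dx)\,dt$. The ratio of $F/F'$ to $v/v'$ lies in $[\lambda_{\mathcal P}^2,\lambda_{\mathcal P}^{-2}]$ almost everywhere. So the substitution $u=F(t)$ gives
$$F(1-F)\,D\,dt=(1-u)\,\varphi\rho\,du,\qquad\lambda\le\rho\le1/\lambda .$$
By Lemma 2, the integral of $F(1-F)(\mathcal H(F)-\lambda\gamma)D$ over $\{F\le1/2\}$ is nonnegative. Reversing the direction gives the same on $\{F\ge1/2\}$. Adding the two proves the bound for the direction $x$, and integrating over $x$ proves it for $G(V)$.

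(b) Now $F^{1/d}$ is itself concave. The same substitution gives
$$F(1-F)\,dt=(1-u)u^{1/d}\,\psi(u)\,du,$$
where $\psi=1/\big(d\cdot(F^{1/d})'\big)$ is nondecreasing. Let $\gamma_d=\mathcal H(u_0)$, with $u_0\in(0,1/2)$, be the mean of $\mathcal H$ on $(0,1/2)$ under the weight $(1-u)u^{1/d}$. Then
$$\int_{F\le1/2}F(1-F)\big(\mathcal H(F)-\gamma_d\big)dt=\int_0^{1/2}(1-u)u^{1/d}\big(\psi(u)-\psi(u_0)\big)\big(\mathcal H(u)-\gamma_d\big)du\ge0,$$
with equality exactly when $\psi$ is constant. The other half is symmetric.

Thus $G(F)\ge\gamma_d$. Equality holds exactly when $F^{1/d}$ is affine below the median and $(1-F)^{1/d}$ is affine above it. Continuity of $F'$ makes the two slopes equal in absolute value, and this describes the double cone. ∎

### 5.2. Perceptrons

A perceptron is a unit vector $w\in\mathbb R^d$, $d\ge2$. It gives the label 1 to a point $x$ of the unit ball when $w\cdot x\ge0$. As in FSST, we consider the perceptrons in a cap $w\cdot w_0>\alpha$, where $w_0$ is a unit vector and $0<\alpha<1$, and we use their reduction to parallel planes.

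**Theorem 5.** *If $\mathcal P$ is within $\lambda_{\mathcal P}$ of uniform on the cap and $\mathcal D$ is within $\lambda_{\mathcal D}$ of uniform on the ball, then the gain is uniformly lower bounded by $\gamma\,\alpha^{3d/2}\lambda_{\mathcal P}^2\lambda_{\mathcal D}$.*

**Proof:** Take $w_0$ to be the first coordinate vector, and write $w=(w_1,\bar w)$ and $x=(x_1,\bar x)$. Set
$$w'=\bar w/w_1,\qquad x'=\bar x/|\bar x|,\qquad t=-x_1/|\bar x| .$$
Then $w\cdot x\ge0$ exactly when $w'\cdot x'\ge t$, and $w'$ ranges over the ball of radius $R=\sqrt{\alpha^{-2}-1}$ in $\mathbb R^{d-1}$.

Under the uniform distributions, $w'$ has density proportional to $(1+|w'|^2)^{-d/2}$, while $t$ is independent of $x'$ and has density proportional to $(1+t^2)^{-d/2}$. For $|w'|,|t|\le R$ both expressions lie in $[\alpha^d,1]$, so they are within $\alpha^{d/2}$ of a constant. Apply Theorem 4(a) with the parameters $\alpha^{d/2}\lambda_{\mathcal P}$ and $\alpha^{d/2}\lambda_{\mathcal D}$. ∎

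This improves the bound $0.672\,\alpha^{5d}\lambda_{\mathcal P}^4\lambda_{\mathcal D}$ in Theorem 4 of FSST. By Theorem 1, with the other parameters fixed, **QBC** learns these perceptrons to error $\epsilon$ from $O(\log1/\epsilon)$ labels.

## 6. Summary

The analysis of **QBC** rests on two elementary facts. Hölder's inequality limits the number of informative queries in a sample that has few labelings. For a convex version space, the monotonicity of $v/v'$ makes the queries informative.

For very small gains the query bound of FSST needs a correction. At VC-dimension one, the factor lost in the worst case is at least of order $\sqrt{\log(1/g)}$ and at most of order $\log(1/g)$. We have not determined its exact order.

## Appendix A. Proof of Theorem 2

Keep $K$, $L$ and $m$ from the proof of Theorem 1, and put
$$k=1+\tfrac14\log\tfrac1g,\qquad a=2+\ln\tfrac1g,\qquad n=\Big\lceil\frac5g\Big(d\ln(m+1)+(k+1)\ln\frac4\delta\Big)\Big\rceil .$$
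Lemma 1 gives $\Pr(A_{n,m})\le\delta/4$, and $n-1$ is smaller than the claimed bound on the number of queries. In view of (2), it suffices to show the following: with probability at least $1-\delta/4$, **QBC** draws fewer than $m$ instances until it stops or makes its $n$th query.

We have $2\le k+1\le a\le L$, $\ln(4/\delta)\le L/2$ and $\ln(m+1)\le2L$. Hence $n\le5aKL\le5KL^2$. By (3), the number $t=t_{n-1}+1$ is at most $3L/\epsilon$.

Given the past, the number of rejections in stage $j$ of the unstopped run is geometric. Write it as $\lfloor T_j\rfloor$, where $T_j$ is exponential with rate $\mu=-\ln(1-r(V_j))$. If **QBC** gets through a stage $j<n$ without stopping, then $T_j<t$. Put
$$\kappa=e^{-a}=g/e^2,\qquad Z_j=e^{\kappa T_j/t}\,\mathbf 1[T_j<t].$$
Conditionally on the past, there are two cases.

- If $\mu t\le a$, then $EZ_j\le e^\kappa(1-e^{-a})=e^\kappa(1-\kappa)\le1$.
- If $\mu t>a$, then $EZ_j\le\mu t/(\mu t-\kappa)\le(1-\kappa/a)^{-1}\le e^{2\kappa/a}$.

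Thus $\prod_{j<i}(Z_je^{-2\kappa/a})$ is a nonnegative supermartingale starting at 1. Such a process ever reaches a level $b$ with probability at most $1/b$ (Ville, 1939). Take $b=4/\delta$. With probability at least $1-\delta/4$, whenever **QBC** gets through its first $i\le n$ stages,
$$\sum_{j<i}T_j\le t\Big(\frac{2n}a+\frac{\ln(4/\delta)}\kappa\Big)\le t\Big(10KL+\frac{e^2L}{2g}\Big)\le12KLt .$$
Add at most $n$ queried instances, and at most $t$ instances for a stage in which the algorithm stops. The total is at most $(36+5+1)KL^2/\epsilon<m$. ∎

## Appendix B. Proof of Theorem 3

**The learning problem.** Let $\ell$ be a large multiple of 256. Form a rooted tree out of line segments as follows. Its *spine* is an infinite chain of segments $S_1,S_2,\dots$ leading away from the root. At the initial point of each $S_i$ attach $\ell$ further segments, called *legs*. *Level $i$* consists of $S_i$ and these legs.

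Both concepts and instances are points of the tree, and $c_w(x)=1$ when $x$ lies on the path from the root to $w$. Two points on a common path from the root cannot be labeled 0 and then 1, and any other two points cannot both be labeled 1. So the VC-dimension is 1.

The prior is uniform on each segment. It gives mass $2^{-i-1}$ to $S_i$ and mass $2^{-i-1}/\ell$ to each leg of level $i$. Let $d\mathcal D=\rho\,d\mathcal P/Z$, where $\rho=1$ on the spine, $\rho=\ell^2$ on the legs, and $Z=(1+\ell^2)/2$.

**The gain.** Every version space $V$ is an intersection of subtrees, and so is connected. Hence $p(x)\in\{0,1\}$ for $x\notin V$, and (1) becomes $G(V)=J/M$, where
$$J=\int p(1-p)\mathcal H(p)\,\rho\,d\mathcal P_V,\qquad M=\int p(1-p)\,\rho\,d\mathcal P_V .$$

Some level has $\mathcal P_V$-mass at least $1/4$. To see this, let $i$ be the first level that $V$ meets. If $V$ reaches beyond level $i+1$, it contains $S_{i+1}$, whose prior mass is half that of all later levels together. In every case, then, the mass of level $i$ plus three times the mass of level $i+1$ is at least 1.

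Put $u=\min(p,1-p)$, so that $p(1-p)\mathcal H(p)\ge u^2$. On a segment of $\mathcal P_V$-mass $z$, the function $p$ carries $\mathcal P_V$ to Lebesgue measure on an interval of length $z$. The integral of $u^2$ over that segment is thus at least $2\int_0^{z/2}y^2dy=z^3/12$. In a level of mass at least $1/4$, let $z_0$ be the mass of the spine segment and $z_1,\dots,z_\ell$ the masses of the legs. By convexity,
$$12J\ge z_0^3+\ell^2\sum_{j=1}^\ell z_j^3\ge z_0^3+\Big(\sum_{j=1}^\ell z_j\Big)^3\ge\frac14\cdot\frac1{4^3}.$$
So $J\ge1/3072$.

Now split $M$ according to whether $u$ exceeds $u_0=1/(\ell\sqrt{\log\ell})$. This gives $M\le\ell^2u_0+J/\mathcal H(u_0)$. Since $\mathcal H(u_0)\ge u_0\log\ell$, we obtain $M/J\le3073\,\ell/\sqrt{\log\ell}$. Every version space of positive mass therefore has gain larger than
$$g=\frac{\sqrt{\log\ell}}{4000\,\ell}.$$

**The number of queries.** For a large integer $h$, set
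$$\epsilon=\frac{4^{-h}}{16\ell},\qquad\delta=2^{-h-3}.$$
With probability $2^{-h-1}=4\delta$, the target lies on the spine beyond level $h$. Condition on such a target, and consider the unstopped run.

Fix $i\le h$. Call an instance *fresh* if it lies on a leg of level $i$ that has not yet been queried, and *deep* if it lies on the spine in level $i$ or later. A query on a leg removes only part of that leg. A query on the spine before level $i$ removes nothing from level $i$.

So, as long as there have been no deep queries and fewer than $\ell/2$ fresh ones, $V$ contains at least $\ell/2$ unqueried legs of level $i$. Each has $\mathcal P_V$-mass $z=2^{-i-1}/(\ell\,\mathcal P(V))\le1/2$ and $\mathcal D$-mass $\ell2^{-i-1}/Z$. On each of them $p$ is uniform on $[0,z]$, and $2p(1-p)\ge p$. During this period, the probability that the next instance is fresh and is queried is at least
$$\frac\ell2\cdot\frac z2\cdot\frac{\ell2^{-i-1}}Z=\frac{\ell\,4^{-i}}{16Z\,\mathcal P(V)}\ge\epsilon .\tag{4}$$

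The deep instances have $\mathcal D$-mass $2^{-i}/Z$ and satisfy $p\le2^{1-i}/\mathcal P(V)$. The probability that the next instance is deep and is queried is therefore at most $4\cdot4^{-i}/(Z\,\mathcal P(V))$. Comparing with (4), the next query of either kind is deep with probability at most $64/\ell$.

Call level $i$ *slow* if $\ell/256$ fresh queries occur before any deep one. By the union bound, each level $i\le h$ is slow with probability at least $3/4$. By Markov's inequality, at least $h/2$ of these levels are slow with probability at least $1/2$.

The estimate (2) also holds conditionally on the target, because the rejections depend only on the current version space. Outside the event bounded in (2), inequality (4) shows that **QBC** cannot stop before it has made the $\ell/256$ fresh queries of every slow level. Hence it makes at least $h\ell/512$ queries with unconditional probability at least $4\delta(1/2-\delta/2)>\delta$.

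Finally, keep $\ell$ fixed and let $h$ grow. Then $\ln(4m_0/\delta)=h\ln8+O(\log h)$, so $n_0\le42h/g$ for large $h$. For such $h$,
$$\frac{h\ell/512}{n_0}\ge\frac{\sqrt{\log\ell}}{512\cdot42\cdot4000}.$$
Since $\log(1/g)\le3\log\ell$, and $g\to0$ as $\ell\to\infty$, the theorem follows. ∎
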